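\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\pr}{\mathsf{p}}
\newcommand{\pl}{\underline{p}}

\title[Large Singular Control Games under Uncertainty]{Large Ergodic Games of Singular Control under Knightian Uncertainty: A Spectral Threshold for the Mean-Field Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

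\begin{document}

\begin{abstract}
We consider $N$ firms, each of which applies a one-sided singular control to its own one-dimensional diffusion and sells at a price that decreases with an average of its competitors' states. Every firm maximizes a long-run average profit under the worst distortion of all $N$ noises, penalized by relative entropy. For separable profits, under ergodicity, boundary and unimodality assumptions, we compute the limits as $N\to\infty$ of the payoff of a barrier and of the best open-loop reply when the competitors use a common barrier. Each limit is the minimum of a representative-agent value and a second term. In the second term Nature makes one competitor large enough to depress the price, at an entropy rate equal to the bottom $\Sigma$ of the essential spectrum of the diffusion. This determines all common barriers that are asymptotically Nash. Mean-field equilibria that are consistent under the worst-case measure never are. The unique equilibrium that is consistent under the reference measure is asymptotically Nash exactly when an explicit inequality involving $\Sigma$ holds, and strategies with two barriers give asymptotic Nash equilibria in all cases. For irreversible investment in a geometric Brownian motion with isoelastic profits, the inequality fails above a critical level of ambiguity. From a stationary start, the failure begins at an explicit horizon of order $\log N$.
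\end{abstract}

\maketitle

\subsection*{Keywords:} stationary mean-field games; singular control; model uncertainty; approximate Nash equilibria; essential spectrum.
\subsection*{MSC subject classification:} 91A16, 91A15, 93E20, 60J60, 60F10.

\section{Introduction}

A mean-field game (MFG), in the sense of Lasry and Lions \cite{LL} and Huang, Malham\'e and Caines \cite{HMC}, replaces a game with many players by the problem of one agent who faces a deterministic population. The replacement is justified by the law of large numbers, and it is usually tested by showing that the mean-field strategy is an approximate Nash equilibrium of the $N$-player game. Stationary MFGs continue the theory of industry equilibrium of Hopenhayn \cite{Hop}. For singular controls and a known model they pass this test; see \cite{CDF,CMO,DFT}.

Under Knightian uncertainty, a firm evaluates its profit under the least favorable model, and the adversary (Nature) is charged the relative entropy of the model she selects \cite{HS}. Ferrari and Tzouanas \cite{FT} introduced stationary MFGs of singular control with this criterion. In their equilibrium the population follows the stationary law of the representative firm under its worst-case measure. They leave the connection with an $N$-player game open \cite[Section 6]{FT}.

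The difficulty is that Nature can also distort the noises of the competitors. One expects her not to do so, because moving the average of $N$ independent firms seems to require an entropy rate of order $N$. We show that this expectation is false in general, and we compute the rate that she has to pay.

\subsection{Our Results}
We study the game in which every firm applies the entropic criterion, with ambiguity level $\epsilon>0$, to the joint law of all $N$ noises. The control acts downward, as in \cite{FT}, or upward, as in the investment model of Cao, Dianetti and Ferrari \cite{CDF}. Profit is the product of the firm's output and a price that decreases with an average of the other states. Controls are open-loop and may depend on the past of all noises. The standing hypotheses are Assumptions \ref{ass:diff} and \ref{ass:profit}. They cover the numerical benchmark of \cite{FT} and the geometric model of \cite{CDF}.

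Let $\lambda(\beta,p)$ be the robust long-run profit of a single firm that reflects its state at $\beta$ and sells at the constant price $p$, and let $\lambda^*(p)=\sup_\beta\lambda(\beta,p)$. Let $\pr(\beta)$ be the price generated under the reference measure by a continuum of firms reflecting at $\beta$, and let $\pl$ be the infimum of all prices. Our main result (Theorem \ref{thm:limit}) is that, if all firms reflect at $\beta$, then as $N\to\infty$
\begin{equation}\label{eq:intro}
\begin{aligned}
\text{payoff of a firm}&\longrightarrow\min\big\{\lambda(\beta,\pr(\beta)),\ \lambda(\beta,\pl)+\Sigma/\epsilon\big\},\\
\text{value of its best reply}&\longrightarrow\min\big\{\lambda^*(\pr(\beta)),\ \lambda^*(\pl)+\Sigma/\epsilon\big\}.
\end{aligned}
\end{equation}
Here $\Sigma\in(0,\infty]$ is the bottom of the essential spectrum of the reflected diffusion. It is the entropy rate needed to keep \emph{one} competitor at an arbitrarily large size, and it does not depend on $N$. The main point of the proof is that no other way of moving the aggregate is asymptotically cheaper, however many firms it involves and however it varies in time.

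Formula \eqref{eq:intro} determines all common barriers that are asymptotically Nash (Theorem \ref{thm:nash}). An equilibrium that is consistent under the worst-case measure is never among them. For our finite-player game, this answers the question of \cite{FT} in the negative. There is a unique mean-field equilibrium that is consistent under the reference measure. It is asymptotically Nash if and only if $\epsilon$ times the loss caused by a fall of the price to $\pl$ is at most $\Sigma$. For downward control our assumptions give $\Sigma=\infty$, so this equilibrium is the correct replacement in the model of \cite{FT}. When the inequality fails, an asymptotic Nash equilibrium is obtained by letting the firms switch between two barriers (Theorem \ref{thm:repair}).

For irreversible investment in a geometric Brownian motion with isoelastic profits, $\Sigma=\sigma^2\zeta^2/8$, where $\zeta$ is the Pareto exponent of firm sizes. However large $\zeta$ is, there are two thresholds $\epsilon_1<\epsilon_2$. Above $\epsilon_1$ no common barrier is asymptotically Nash. Above $\epsilon_2$ no strategy profile, for any $N$, gives any firm the mean-field value (Theorem \ref{thm:gibrat}). For $\epsilon>\epsilon_1$ and a stationary start, the mean-field approximation holds up to an explicit horizon of order $\log N$ and fails beyond it (Theorem \ref{thm:horizon}). Finally, if demand is elastic, $\epsilon>\epsilon_1$ and the firms are restricted to barriers, exact symmetric equilibria exist for large $N$. Their limit points lie strictly below the mean-field barrier, by a factor that is unbounded in $\epsilon$ (Theorem \ref{thm:exact}).

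\subsection{Related Literature}
The single-firm problem under ambiguity was studied by Cohen, Hening and Sun \cite{CHS} and in \cite{FT}. Our verification estimate uses their shooting and truncation idea, which also appears in \cite{LLZ}. We give a short proof that covers both directions of control.

Risk-sensitive MFGs with consistency under the reference measure are studied in \cite{TZB,MB,SBR}. Delarue and Lavigne \cite{DL} impose consistency under the worst-case measure on a finite horizon, and they obtain approximate Nash equilibria for two classes of finite-player games. Discrete-time models with sets of transition kernels are treated in \cite{LNP,LZZZ,YW}. The closest negative result is that of Wang \cite{YW}, who gives a finite-state discounted example in which a robust mean-field equilibrium is not an approximate Nash equilibrium. There Nature chooses the kernels of all players free of charge, whereas here she pays for every noise that she distorts. Cardaliaguet and Rainer \cite{CR} found non-mean-field limits of ergodic games without ambiguity. Those rest on punishment strategies, which play no role here. To our knowledge, the term $\Sigma/\epsilon$ in \eqref{eq:intro} and the resulting thresholds are new.

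That single large firms can move aggregates is the granular hypothesis of Gabaix \cite{Gab}, which requires firm sizes with infinite variance. Our effect occurs for every $\zeta>1$. The form of \eqref{eq:intro} recalls the HVZ theorem on many-body Schr\"odinger operators \cite[Section XIII.5]{RS}. The relation between essential spectrum and uniform integrability is known for a single Markov operator \cite{FYW,Mic}. We need a version that is uniform in the number of independent copies, and we obtain it from Bonami's induction \cite{Bon,MOO}.

\subsection{Organization of the Paper}
Section \ref{sec:form} defines the game. Section \ref{sec:single} solves the problem of one firm and introduces the two mean-field equilibria. Section \ref{sec:limit} proves \eqref{eq:intro} and its consequences, and Section \ref{sec:case} treats the investment model. Section \ref{sec:outlook} lists open questions. Appendix \ref{sec:app} contains two technical lemmas.

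\section{Problem Formulation}\label{sec:form}

\subsection{Probabilistic setting}
Let $\R_+=(0,\infty)$, $N\geq2$ and $n=N-1$. Let $(\Omega,\mathcal F,\PP)$ carry independent Brownian motions $W^1,\dots,W^N$, with joint augmented filtration $\mathbb F$. Fix a direction of control $\iota\in\{-1,+1\}$. The state of firm $j$ solves
\begin{equation}\label{eq:sde}
dX^j_t=b(X^j_t)\,dt+\sigma(X^j_t)\,dW^j_t+\iota\,d\xi^j_t,\qquad X^j_{0-}=x^j.
\end{equation}
Except in Theorem \ref{thm:horizon}, the $x^j$ are deterministic and lie in a fixed compact subset of $\R_+$. A control $\xi^j$ is \emph{admissible} if it is $\mathbb F$-adapted, nondecreasing and right-continuous, $\xi^j_{0-}=0$, $\E[(\xi^j_T)^2]<\infty$ for all $T$, and $X^j$ stays in $\R_+$. We write
\[
a=\tfrac12\sigma^2,\qquad \mathcal Lu=au''+bu',\qquad \rho(x)=\exp\Big(\int_1^x\frac{b(y)}{a(y)}\,dy\Big),\qquad m(dx)=\frac{\rho(x)}{a(x)}\,dx.
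\]
For $\beta\in\R_+$, let $I_\beta=(0,\beta]$ if $\iota=-1$ and $I_\beta=[\beta,\infty)$ if $\iota=+1$. The endpoint of $I_\beta$ other than $\beta$ is the \emph{free end}. The \emph{barrier} $\beta$ is the control that keeps the state in $I_\beta$ by Skorokhod reflection, after an initial jump to $\beta$ if necessary.

\begin{assumption}\label{ass:diff}
The following hold.
\begin{enumerate}
\item $b$ and $\sigma$ are continuous on $[0,\infty)$ and $C^1$ on $\R_+$, and $\sigma>0$ on $\R_+$.
\item $\int_{I_\beta}dx/\rho(x)=\infty$ and $m(I_\beta)<\infty$ for every $\beta$.
\item If $\iota=-1$, then $0$ is an entrance boundary: $\int_0^1m((0,x])\,dx/\rho(x)<\infty$. In this case we set $\Sigma=\infty$.
\item If $\iota=+1$, then $|b(x)|+\sigma(x)=O(x)$ as $x\downarrow0$, and
\begin{equation}\label{eq:Sigma}
\Sigma:=\sup_{y>0}\ \inf\Big\{\int a(u')^2\,dm:\ u\in C^1_c((y,\infty)),\ \int u^2\,dm=1\Big\}>0.
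\end{equation}
\end{enumerate}
\end{assumption}

We use the following classical facts; see \cite[Chapter II]{BS} for the diffusion theory. The reflected diffusion is reversible with respect to $\mu_\beta=m|_{I_\beta}/m(I_\beta)$, its law converges to $\mu_\beta$ in total variation, and it has a continuous symmetric transition density. The bottom of the essential spectrum of its generator $-\mathcal L$ in $L^2(\mu_\beta)$ is $\Sigma$. For $\iota=+1$ this is Persson's formula \cite{Per}, and for $\iota=-1$ it says that an entrance boundary gives a discrete spectrum \cite{McK}.

We also use the pathwise comparison principle for \eqref{eq:sde}. Finally, a barrier is admissible and $\xi_T$ has all exponential moments. To see this, apply It\^o's formula to a compactly supported function with slope $1$ at $\beta$.

\subsection{The $N$-player game}
Firm $i$ produces $\Pi(X^i_t)$ and sells at the price $G(\theta^i_t)$. Each unit of control earns $c>0$ if $\iota=-1$ and costs $c$ if $\iota=+1$. Its profit up to time $T$ is
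\[
R^i_T=\int_0^TG(\theta^i_t)\,\Pi(X^i_t)\,dt-\iota c\,\xi^i_T,\qquad \theta^i_t=\frac1n\sum_{j\neq i}f(X^j_t).
\]
This is the separable specification of \cite[Remark 2.4]{FT}, with the outer aggregator absorbed into $G$. For $\epsilon>0$ put $\U[R]=-\epsilon^{-1}\log\E[e^{-\epsilon R}]$. By the Gibbs variational principle \cite{DE},
\[
\U[R]=\inf_{\Q}\Big\{\E^\Q[R]+\frac1\epsilon\mathcal H(\Q\,|\,\PP)\Big\},
\]
where $\mathcal H$ is relative entropy and $\Q$ ranges over the measures for which both terms are finite. The payoff of firm $i$ under the profile $\boldsymbol\xi=(\xi^1,\dots,\xi^N)$ is
\[
J^N_i(\boldsymbol\xi)=\liminf_{T\to\infty}\frac1T\,\U[R^i_T].
\]
For $p\geq0$ define
\[
\ell(x,p)=cb(x)+p\Pi(x)-\epsilon c^2a(x),\qquad h(p)=\sup_{x>0}\big(cb(x)+p\Pi(x)\big)^+.
\]

\begin{assumption}\label{ass:profit}
The following hold.
\begin{enumerate}
\item $\Pi,f:[0,\infty)\to[0,\infty)$ are continuous, strictly increasing and unbounded, $\Pi\in C^1(\R_+)$ and $\Pi(0)=0$. The function $G:\R_+\to\R_+$ is continuous and strictly decreasing.
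\item For every $p>0$, $cb(x)+p\Pi(x)\to-\infty$ as $x\to\infty$, and there is $\hat x(p)\in\R_+$ such that $\ell_x(\cdot,p)>0$ on $(0,\hat x(p))$ and $\ell_x(\cdot,p)<0$ on $(\hat x(p),\infty)$.
\item If $\iota=-1$, there is a convex nonincreasing $H\geq h\circ G$ with $H\circ f\in L^1(\mu_\beta)$ for every $\beta$.
\item If $\iota=+1$, then $\Pi(x)/x\to\infty$ as $x\downarrow0$, and $\E[\sup_{t\leq1}f(Z_t)]<\infty$ for the stationary diffusion $Z$ reflected at any $\beta$.
\end{enumerate}
\end{assumption}

Both assumptions are in force from now on. The unimodality of $\ell$ is as in \cite[Assumption 3.1]{FT}. We write
\[
\theta(\beta)=\int f\,d\mu_\beta,\qquad \pr(\beta)=G(\theta(\beta)),\qquad \pl=\lim_{\theta\to\infty}G(\theta)\geq0.
\]
The function $\pr$ is continuous and strictly decreasing.

\begin{remark}
The benchmark of \cite{FT} has $\iota=-1$, $b(x)=\kappa-\alpha x$, $\sigma(x)=\sigma x$, $\Pi(x)=f(x)=x^\delta$ and $G(\theta)=\theta^{-(1+\delta)/\delta}$, with $\kappa,\alpha,\sigma>0$ and $\delta\in(0,1)$. It satisfies both assumptions with $H=h\circ G$. Indeed, $m((0,x])/\rho(x)\to1/\kappa$ as $x\downarrow0$, the function $\ell(\cdot,p)$ is strictly concave, and $\mu_\beta$ has all negative moments. The logistic example of \cite{FT}, for which $0$ is a natural boundary, is not covered.
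\end{remark}

\begin{definition}
A sequence of admissible profiles $\boldsymbol\xi^N$ is \emph{asymptotically Nash} if
\[
\lim_{N\to\infty}\ \max_{i\leq N}\Big(\sup_{\xi\text{ admissible}}J^N_i(\xi,\boldsymbol\xi^{N,-i})-J^N_i(\boldsymbol\xi^N)\Big)=0.
\]
A barrier $\beta$ is \emph{asymptotically Nash} if this holds for the profiles in which every firm uses $\beta$.
\end{definition}

\section{Solving the Problem of a Single Firm}\label{sec:single}

\subsection{Barriers and principal eigenvalues}
For $\beta\in\R_+$ and $p\geq0$ let
\[
\mathcal E_{\beta,p}(u)=\int_{I_\beta}\Big(\frac a\epsilon(u')^2+p\Pi u^2\Big)dm-\iota c\rho(\beta)u(\beta)^2,\qquad u\in C^1_c(I_\beta),
\]
where $u$ need not vanish at $\beta$. Define
\begin{equation}\label{eq:lambda}
\lambda(\beta,p)=\inf\Big\{\mathcal E_{\beta,p}(u):\int_{I_\beta}u^2\,dm=1\Big\},\qquad \lambda^*(p)=\sup_{\beta>0}\lambda(\beta,p).
\end{equation}
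Let $\mathcal R_p\phi=a\phi'+b\phi-\epsilon a\phi^2+p\Pi$, so that $\mathcal R_pc=\ell(\cdot,p)$. If $\phi$ is locally Lipschitz on $I_\beta$ and $\phi(\beta)=c$, the boundary term of $\mathcal E_{\beta,p}$ equals $\int_{I_\beta}(\rho\phi u^2)'\,dx$. Completing the square gives
\begin{equation}\label{eq:picone}
\mathcal E_{\beta,p}(u)=\int_{I_\beta}\Big(\frac a\epsilon(u'+\epsilon\phi u)^2+(\mathcal R_p\phi)u^2\Big)dm,\qquad\text{hence}\qquad\lambda(\beta,p)\geq\operatorname*{ess\,inf}_{I_\beta}\mathcal R_p\phi.
\end{equation}
A compactly supported $\phi$ shows that $\lambda$ is finite. As an infimum of Rayleigh quotients, $\lambda$ is jointly upper semicontinuous, and it is concave and nondecreasing in $p$. It is therefore continuous in $p\in[0,\infty)$. If $\iota=+1$, the choice $\phi(x)=c(2-x/\beta)^+$ gives
\begin{equation}\label{eq:small}
\lambda(\beta,p)\geq p\Pi(\beta)-C\beta,\qquad\beta\leq1.
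\end{equation}

For $p>0$ the closure of $\mathcal E_{\beta,p}$ has discrete spectrum. This follows from the entrance boundary if $\iota=-1$, and from $p\Pi\to\infty$ if $\iota=+1$. So there is a normalized ground state $u=u_{\beta,p}>0$, and
\begin{equation}\label{eq:ground}
\mathcal Lu=\epsilon\big(p\Pi-\lambda(\beta,p)\big)u,\qquad u'(\beta)=-\epsilon cu(\beta).
\end{equation}
The worst-case drift is $b+\sigma^2u'/u$, and its stationary law is $\nu_{\beta,p}=u^2m$. With $v=e^{\epsilon cx}u$, $\tilde\rho=e^{-2\epsilon cx}\rho$ and $\lambda=\lambda(\beta,p)$, problem \eqref{eq:ground} becomes
\begin{equation}\label{eq:v}
(\tilde\rho v')'=\epsilon\big(\ell(\cdot,p)-\lambda\big)\frac{\tilde\rho}{a}\,v,\qquad v'(\beta)=0.
\end{equation}

\begin{proposition}\label{prop:barrier}
Let $p>0$.
\begin{enumerate}
\item Every $u_{\beta,p}$ is strictly decreasing.
\item There is $\beta^*(p)\in\R_+$ such that $\lambda(\cdot,p)$ is strictly increasing on $(0,\beta^*(p)]$ and strictly decreasing on $[\beta^*(p),\infty)$. Moreover,
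\[
\ell(0,p)\leq\lambda^*(p)=\ell(\beta^*(p),p)<\ell(\hat x(p),p).
\]
\item $\beta^*$ is continuous and strictly increasing. In particular, $\lambda^*$ is continuous on $\R_+$.
\item If $\iota=+1$, then $\lambda(\beta,0)<0=\lambda^*(0)$ for all $\beta$, and $\beta^*(p),\lambda^*(p)\to0$ as $p\downarrow0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Proof of (1).} By \eqref{eq:ground}, $\rho u'$ first decreases strictly and then increases strictly, where one phase may be absent. It is negative at $\beta$. Its limit at the free end is $0$, because $\int\rho(u')^2dx<\infty$ and $\int dx/\rho=\infty$. Hence $\rho u'<0$ on $I_\beta$.

\textbf{Proof of (2).} Put $D(\beta,p)=\lambda(\beta,p)-\ell(\beta,p)$. We use Hadamard's formula (cf.\ \cite{DH})
\begin{equation}\label{eq:hadamard}
\partial_\beta\lambda(\beta,p)=\iota D(\beta,p)\,\frac{\rho(\beta)}{a(\beta)}\,u_{\beta,p}(\beta)^2.
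\end{equation}
To derive it, let $w(\cdot,z)$ be the solution of $\mathcal Lw=\epsilon(p\Pi-z)w$ that lies in the form domain near the free end. Since the spectrum is discrete, $w$ can be chosen locally analytic in $z$. The function $\phi=-w_x/(\epsilon w)$ solves $\mathcal R_p\phi=z$, and the eigenvalue is locally determined by $\phi(\beta,z)=c$. At such a point $a\phi_x=z-\ell(\beta,p)$, and Green's identity gives $\phi_z=-\iota\int_{I_\beta}w^2dm/(\rho w^2)(\beta)$. The implicit function theorem yields \eqref{eq:hadamard}.

Suppose that $\iota(\beta-\hat x(p))\geq0$, so that $\ell(\cdot,p)$ has a strict maximum over $I_\beta$ at $\beta$. Then $D(\beta,p)<0$. Otherwise, by \eqref{eq:v}, the function $v$ would be strictly concave in the scale $\int dx/\tilde\rho$, with zero slope at $\beta$. This scale is unbounded at the free end, so $v$ would become negative.

At any zero of $D(\cdot,p)$ we have $\partial_\beta D=-\ell_x$ by \eqref{eq:hadamard}. By the previous paragraph all zeros lie on the side of $\hat x(p)$ where $\iota\ell_x>0$. Thus $\iota D(\cdot,p)$ has at most one zero, and there it passes from positive to negative values.

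If there is no zero, then $\lambda(\beta,p)<\ell(\beta,p)$ for all $\beta$. For $\iota=-1$, $\lambda(\cdot,p)$ is then increasing, which contradicts $\ell(\beta,p)\to-\infty$. For $\iota=+1$, $\lambda(\cdot,p)$ is then decreasing and at most $\ell(0,p)=0$, which contradicts \eqref{eq:small}. So the zero $\beta^*(p)$ exists and differs from $\hat x(p)$. The bound $\lambda^*(p)\geq\ell(0,p)$ follows from \eqref{eq:small} if $\iota=+1$. If $\iota=-1$, it follows from \eqref{eq:picone} with $\phi=c$ and $\beta=\hat x(p)$.

\textbf{Proof of (3).} The eigenvalue is simple, so $\iota\,\partial_pD(\beta,p)=\iota\int(\Pi-\Pi(\beta))\,d\nu_{\beta,p}>0$. The point at which $\iota D(\cdot,p)$ changes sign therefore increases strictly and continuously with $p$.

\textbf{Proof of (4).} For $p=0$ the constants belong to the form domain, by Assumption \ref{ass:diff}(2). Hence $\lambda(\beta,0)<0$, and $\lambda^*(0)=0$ by \eqref{eq:small}. If $\beta^*(p)\downarrow\beta_0>0$ as $p\downarrow0$, upper semicontinuity gives $0\leq\limsup_{p\downarrow0}\lambda^*(p)\leq\lambda(\beta_0,0)<0$, which is absurd. So $\beta^*(p)\to0$ and $\lambda^*(p)=\ell(\beta^*(p),p)\to0$.
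\end{proof}

\subsection{Verification estimates}
In this subsection $X$ solves \eqref{eq:sde} on an arbitrary filtered probability space with a Brownian motion $W$ and an integrable initial state. For a nonnegative progressively measurable price process $(p_t)$ we put $R_T=\int_0^Tp_t\Pi(X_t)\,dt-\iota c\xi_T$.

For the barrier $\beta$ and a constant price $p\geq0$, Lemma \ref{lem:sup} provides a constant $C$ such that
\begin{equation}\label{eq:sup}
\sup_{x>0}\E_x\big[e^{-\epsilon R_t}\big]\leq Ce^{-\epsilon\lambda(\beta,p)t},\qquad t\geq0.
\end{equation}
The next result gives the opposite estimates and allows the price to fluctuate.

\begin{proposition}\label{prop:ver}
Let $q>0$ and $A_T=\int_0^T(1+h(p_t))\one_{\{p_t>q\}}\,dt$.
\begin{enumerate}
\item Let $\lambda'>\lambda^*(q)$. There is a bounded Borel function $\psi\leq0$ such that, for every admissible $\xi$,
\[
\U[R_T]\leq\lambda'T+C\big(1+\E^\Q[A_T]\big),
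\]
where $\Q$ has Girsanov kernel $\psi(X_t)$ with respect to $W$ on $[0,T]$.
\item Let $\lambda'>\lambda(\beta,q)$. If $\xi$ is the barrier $\beta$ and $(p_t)$ is independent of $(X_{0-},W)$, then
\[
\U[R_T]\leq\lambda'T+C\big(1+\E[A_T]\big).
\]
\end{enumerate}
The constants $C$ do not depend on $T$, on $(p_t)$ or, in \textup{(1)}, on $\xi$.
\end{proposition}

\begin{proof}
\textbf{Proof of (1).} We may assume that $\lambda'<\ell(\hat x(q),q)$. By Proposition \ref{prop:barrier}(2), the set $\{\ell(\cdot,q)>\lambda'\}$ is an interval with both endpoints in $\R_+$. Let $\beta'$ be the endpoint for which this interval is contained in $I_{\beta'}$. Solve \eqref{eq:v} with $(\beta',q,\lambda')$ in place of $(\beta,p,\lambda)$ and with $v(\beta')=1$. Then $\iota v'>0$ on the interval and at its other endpoint. As long as $v>0$, the function $\phi=c-v'/(\epsilon v)$ solves $\mathcal R_q\phi=\lambda'$.

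If $v'$ had no further zero in $I_{\beta'}$, then $v\geq1$ on $I_{\beta'}$, and \eqref{eq:picone} would give $\lambda(\beta',q)\geq\lambda'>\lambda^*(q)$. So there is a first such zero $\beta''$. Redefine $\phi=c$ outside the interval between $\beta'$ and $\beta''$. Then $\phi$ is Lipschitz and piecewise $C^1$, and
\[
\mathcal R_q\phi\leq\lambda',\qquad\iota(\phi-c)\leq0.
\]
Moreover $\phi\geq0$. This is clear if $\iota=-1$. If $\iota=+1$, then $a\phi'=\lambda'-q\Pi$ at every zero of $\phi$. This quantity is nonpositive at the first zero and hence negative at all later ones. So $\phi$ could not return to $c$ from a negative value.

Choose $K>\max(\beta',\beta'')$ with $cb+q\Pi\leq\lambda'$ on $[K,\infty)$. Set $\psi=-\epsilon\sigma\phi\one_{(0,K]}$ and $V(x)=\int_0^x\phi(y)\,dy\geq0$. Under $\Q$, apply It\^o's formula to
\[
R_t+V(X_t)+\frac1{2\epsilon}\int_0^t\psi(X_s)^2\,ds.
\]
The terms involving $\xi$ are nonpositive, because $\iota(\phi-c)\leq0$. The drift is $\mathcal R_{p_t}\phi(X_t)$ if $X_t\leq K$, and $cb(X_t)+p_t\Pi(X_t)$ otherwise. It is at most $\lambda'$ when $p_t\leq q$, and it is always at most $C+h(p_t)$. Since $\psi$ is bounded, $\E^\Q[\xi_T]<\infty$. Localization and Fatou's lemma give
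\[
\E^\Q[R_T]+\frac1\epsilon\mathcal H(\Q\,|\,\PP)\leq\E[V(X_{0-})]+\lambda'T+C\,\E^\Q[A_T].
\]
By Jensen's inequality, the left-hand side is at least $\U[R_T]$.

\textbf{Proof of (2).} Let $I\subset I_\beta$ be a compact interval with endpoint $\beta$. Consider the eigenvalue problem \eqref{eq:ground} on $I$ with price $q$ and a Dirichlet condition at the other endpoint. If $I$ is large, its principal eigenvalue is below $\lambda'$ by \eqref{eq:lambda}, and its bounded principal eigenfunction $w$ satisfies $\PP(w(X_0)>0)>0$. Let $R^q$ be the profit at the constant price $q$, and let $B$ be the event that $X$ stays in $I$ up to time $T$. Optional stopping gives $\E[e^{-\epsilon R^q_T}\one_B]\geq C^{-1}e^{-\epsilon\lambda'T}$.

On $B$ we have $R_T\leq R^q_T+(\max_I\Pi)\int_0^T(p_t-q)^+dt\leq R^q_T+CA_T$, since $p\leq C(1+h(p))$. Independence and Jensen's inequality complete the proof.
\end{proof}

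Taking a constant price $p>0$, we see from \eqref{eq:sup} and Proposition \ref{prop:ver} that $\lambda(\beta,p)$ is the long-run robust profit of the barrier $\beta$. We also see that $\beta^*(p)$ is optimal among all admissible controls.

\subsection{Two mean-field equilibria}

\begin{definition}\label{def:mfe}
A barrier $\beta$ is a \emph{reference equilibrium} if $\beta=\beta^*(\pr(\beta))$. It is a \emph{worst-case equilibrium} if, for some $p>0$, we have $\beta=\beta^*(p)$ and $p=G\big(\int f\,d\nu_{\beta,p}\big)$.
\end{definition}

The map $\beta\mapsto\beta^*(\pr(\beta))$ is a continuous decreasing self-map of $\R_+$. Hence there is exactly one reference equilibrium. We denote it by $\beta^\circ$, and we put $p^\circ=\pr(\beta^\circ)$ and $\lambda^\circ=\lambda^*(p^\circ)$.

\begin{remark}
In \cite{FT}, Nature uses Markovian kernels and the infimum is taken after the long-time limit. For $\iota=-1$, the equilibria constructed there are nevertheless our worst-case equilibria. The free boundary in \cite[(3.13)]{FT} is the infimum of those $\beta$ for which the solution of $\mathcal R_p\phi=\ell(\beta,p)$, $\phi(\beta)=c$, satisfies $\phi\geq c$ on $(0,\beta]$. By \eqref{eq:picone}, such a $\beta$ has $D(\beta,p)\geq0$, so $\beta\geq\beta^*(p)$.

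Conversely, let $\beta=\beta^*(p)$. By \eqref{eq:v}, $v'\leq0$ on the interval where $\ell(\cdot,p)\geq\lambda^*(p)$. To the left of it, $v$ is positive and concave in an unbounded scale, hence nonincreasing. So $\phi=c-v'/(\epsilon v)\geq c$, and the two free boundaries agree. The stationary density in \cite{FT} is proportional to $\exp(2\epsilon\int_x^\beta\phi)\rho/a$, that is, to $u^2\rho/a$.
\end{remark}

\section{The Mean-Field Limit}\label{sec:limit}

\subsection{The cost of an aggregate shock}
Let $\mathbf Z=(Z^1,\dots,Z^n)$ consist of independent diffusions reflected at $\beta$. The next result says that, as $n\to\infty$, sustaining any event of vanishing stationary probability costs an entropy rate of at least $\Sigma$.

\begin{proposition}\label{prop:shock}
Fix $\tau>0$ and $0<s<\Sigma$. For each $n$, let $D_n$ be a measurable set of paths of $\mathbf Z$ of duration $\tau$, whose stationary probability $\pi_n$ tends to $0$. Let $S_M$ be the number of $k\in\{0,\dots,M-1\}$ for which the path on $[k\tau,(k+1)\tau]$ belongs to $D_n$. Then, for all large $n$, all $M\geq1$ and all $z\geq0$,
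\begin{equation}\label{eq:shock}
\E\big[e^{z\tau S_M}\big]\leq1+C_n\,e^{2s\tau}\,2^M\,e^{(z-s)^+\tau M}.
\end{equation}
Here $C_n=\pi_n$ if $\mathbf Z$ is stationary. For a deterministic start, $C_n$ is finite and independent of $M$. How large $n$ must be does not depend on the start.
\end{proposition}

\begin{proof}
All norms are those of $L^2(\mu_\beta^{\otimes n})$. Let $(P_t)$ be the semigroup of $\mathbf Z$, and let
\[
Kg(\mathbf x)=\E_{\mathbf x}\big[\one_{D_n}\,g(\mathbf Z_\tau)\big].
\]
The functions $K1$ and $K^*1$ are the conditional probabilities of $D_n$ given $\mathbf Z_0$ and given $\mathbf Z_\tau$. So both have norm at most $\sqrt{\pi_n}$.

Fix $s'\in(s,\Sigma)$, and let $E_n$ be the spectral projection of minus the generator of $\mathbf Z$ onto $[0,s']$. Take $g\geq0$ with $\|g\|=1$, and let $B=\{g>L\}$, which has measure at most $L^{-2}$. Then $Kg\leq L\,K1+P_\tau(\one_Bg)$, and therefore
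\[
\|Kg\|\leq L\sqrt{\pi_n}+\|E_n\one_B\|+e^{-s'\tau}.
\]
By Lemma \ref{lem:ui}, the operator norm $\|E_n\one_B\|=\|\one_BE_n\|$ tends to $0$ as $L\to\infty$, uniformly in $n$ and $g$. Choosing first $L$ and then $n$ large, we obtain $\|K\|\leq e^{-s\tau}$.

Let $\chi_k$ be the indicator that the path on the $k$-th block belongs to $D_n$, and let $F$ be a set of $r\geq1$ indices. In the stationary case with $r\geq2$, the Markov property gives $\E\prod_{k\in F}\chi_k=\langle K^*1,OK1\rangle$. Here $O$ is a product of $r-2$ factors $K$ and of contractions $P_t$. Hence
\[
\E\prod_{k\in F}\chi_k\leq C_ne^{-s\tau(r-2)}
\]
with $C_n=\pi_n$, and this bound is trivial for $r=1$.

For a deterministic start, $\mathbf Z_\tau$ has a density $g_n\in L^2(\mu_\beta^{\otimes n})$, by the symmetry of the transition density and the Chapman--Kolmogorov equation. Discarding $\chi_0$, we get the same bound with $C_n=\|g_n\|$.

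Finally, expand $e^{z\tau S_M}=\prod_k\big(1+(e^{z\tau}-1)\chi_k\big)$ and sum over $F$. The expectation is at most $1+C_ne^{2s\tau}(1+e^{(z-s)\tau})^M$, which gives \eqref{eq:shock}.
\end{proof}

We shall apply this, for $\eta>0$, to
\begin{equation}\label{eq:Dn}
D_n=\Big\{\sup_{t\leq\tau}\frac1n\sum_{j=1}^nf(Z^j_t)\geq\theta(\beta)+\eta\Big\}.
\end{equation}
Under stationarity, dominated convergence gives $t_0\in(0,1]$ such that the i.i.d.\ variables $F_j=\sup_{t\leq t_0}f(Z^j_t)$ have mean less than $\theta(\beta)+\eta$. By the law of large numbers,
\begin{equation}\label{eq:lln}
\pi_n\leq\lceil\tau/t_0\rceil\,\PP\Big(\frac1n\sum_{j=1}^nF_j\geq\theta(\beta)+\eta\Big)\longrightarrow0.
\end{equation}

\subsection{The limit of the payoffs}
Write $J^N(\xi\,|\,\beta)$ for the payoff of a firm that uses $\xi$ while all its competitors use the barrier $\beta$. The limits below are uniform in the label of the firm.

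\begin{theorem}\label{thm:limit}
Let Assumptions \ref{ass:diff} and \ref{ass:profit} hold. For all barriers $\beta$ and $\beta'$,
\begin{align}
\lim_{N\to\infty}J^N(\beta'\,|\,\beta)&=\min\big\{\lambda(\beta',\pr(\beta)),\ \lambda(\beta',\pl)+\Sigma/\epsilon\big\},\label{eq:lim1}\\
\lim_{N\to\infty}\ \sup_{\xi\text{ admissible}}J^N(\xi\,|\,\beta)&=\min\big\{\lambda^*(\pr(\beta)),\ \lambda^*(\pl)+\Sigma/\epsilon\big\}.\label{eq:lim2}
\end{align}
Moreover, for every $N\geq2$, every admissible profile $\boldsymbol\xi$ and every $i$,
\begin{equation}\label{eq:cap}
J^N_i(\boldsymbol\xi)\leq\lambda^*(\pl)+\Sigma/\epsilon.
\end{equation}
\end{theorem}

\begin{proof}
Fix a firm $i$ and put $p_t=G(\theta^i_t)$. Let $Z^j$ be the diffusion reflected at $\beta$ that starts from $x^j$ and is driven by $W^j$.

\textbf{Step 1: Lower bounds.} In this step we use only that $X^j\leq Z^j$ for $j\neq i$. Fix barriers $\beta_1,\beta_0$ and numbers $\eta,\tau>0$. The \emph{switching strategy} of firm $i$ is defined as follows. In each block $[k\tau,(k+1)\tau)$ it uses the barrier $\beta_1$ until the first time at which
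\[
\frac1n\sum_{j\neq i}f(Z^j_t)\geq\theta(\beta)+\eta,
\]
and it uses $\beta_0$ for the rest of the block. This control is admissible. If $\beta_0=\beta_1$, it is the barrier $\beta_1$.

Before a switch the price is at least $q=G(\theta(\beta)+\eta)$, and it is always at least $\pl$. Replace the price by these lower bounds, which can only decrease $R^i_T$. Put
\[
\lambda_1=\lambda(\beta_1,q),\qquad\lambda_0=\min\{\lambda_1,\lambda(\beta_0,\pl)\},\qquad z=\epsilon(\lambda_1-\lambda_0),\qquad M=\lfloor T/\tau\rfloor+1.
\]
Given $(W^j)_{j\neq i}$, the switching times are deterministic. Together with the block boundaries they cut $[0,T]$ into at most $2M$ pieces. Apply \eqref{eq:sup} and the Markov property on each piece. With $D_n$ as in \eqref{eq:Dn}, we obtain
\begin{equation}\label{eq:block}
\E\big[e^{-\epsilon R^i_T}\big]\leq C^{2M}e^{-\epsilon\lambda_1T}\,\E\big[e^{z\tau S_M}\big],
\end{equation}
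where $C\geq1$ is independent of $\tau$, $N$ and $T$. By Proposition \ref{prop:shock} and \eqref{eq:lln}, for $s\in(0,\Sigma)$ and all large $N$,
\begin{equation}\label{eq:lower}
J^N_i\geq\min\big\{\lambda(\beta_1,q),\ \lambda(\beta_0,\pl)+s/\epsilon\big\}-\frac{\log(2C^2)}{\epsilon\tau}.
\end{equation}
Let $N\to\infty$, then $\tau\to\infty$, $s\uparrow\Sigma$ and $\eta\downarrow0$. The choice $\beta_0=\beta_1=\beta'$ gives the lower bound in \eqref{eq:lim1}. Optimizing over $\beta_1$ and $\beta_0$ gives the lower bound in \eqref{eq:lim2}.

\textbf{Step 2: Nature leaves the competitors undistorted.} Let the competitors use $\beta$, and let $q>\pr(\beta)$. We claim that the process $A$ of Proposition \ref{prop:ver} satisfies
\begin{equation}\label{eq:A}
\lim_{N\to\infty}\limsup_{T\to\infty}\frac1T\E[A_T]=0.
\end{equation}
Ergodicity and the law of large numbers give $\lim_N\lim_{t\to\infty}\PP(p_t>q)=0$. If $\iota=+1$, then $p_t\leq G(f(\beta))$, and \eqref{eq:A} follows. If $\iota=-1$, the convexity of $H$ gives, for $L>0$,
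\[
(1+h(p_t))\one_{\{p_t>q\}}\leq(1+L)\one_{\{p_t>q\}}+\frac1n\sum_{j\neq i}\big(H(f(Z^j_t))-L\big)^+.
\]
The function $(H\circ f-L)^+$ is nonincreasing. By comparison with the stationary process, its mean at $Z^j_t$ is at most $\mu_\beta((0,x^j])^{-1}\int(H\circ f-L)^+d\mu_\beta$. This tends to $0$ as $L\to\infty$, uniformly in $t$ and $j$, and \eqref{eq:A} follows again.

The measure $\Q$ of Proposition \ref{prop:ver} distorts only $W^i$, so $\E^\Q[A_T]=\E[A_T]$ for every control of firm $i$. Apply both parts of that proposition and let $q\downarrow\pr(\beta)$. This bounds the upper limits in \eqref{eq:lim1} and \eqref{eq:lim2} by the first entries of the minima.

\textbf{Step 3: Nature creates one large competitor.} There is nothing left to prove if $\Sigma=\infty$. So let $\Sigma<\infty$, which implies $\iota=+1$. Fix $N$, an arbitrary admissible profile, a competitor $j\neq i$, and numbers $q>\pl$ and $s>\Sigma$.

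Choose $y>x^j$ with $G(f(y)/n)\leq q$. By \eqref{eq:Sigma}, some bounded interval $(y,y')$ has principal Dirichlet eigenvalue less than $s$. Let $Y$ be the uncontrolled diffusion started from $x^j$ and driven by $W^j$. The event
\[
\Gamma_T=\big\{Y_t\geq x^j/2\text{ for }t\leq1,\ \ Y_t\in(y,y')\text{ for }1\leq t\leq T\big\}
\]
has probability at least $C^{-1}e^{-sT}$, with $C$ independent of $T$.

Whatever firm $j$ does, $X^j\geq Y$. Hence on $\Gamma_T$ the price is bounded on $[0,1]$ and at most $q$ on $[1,T]$, so $A_T\leq C$. Enlarge the filtration by adding $(W^k)_{k\neq i}$ at time $0$. Then $W^i$ is still a Brownian motion under $\PP(\cdot\,|\,\Gamma_T)$. For $\lambda'>\lambda^*(q)$, Proposition \ref{prop:ver}(1) applied under this measure gives
\[
\E\big[e^{-\epsilon R^i_T}\big]\geq\PP(\Gamma_T)\,\E\big[e^{-\epsilon R^i_T}\,\big|\,\Gamma_T\big]\geq C^{-1}e^{-(s+\epsilon\lambda')T}.
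\]
Let $T\to\infty$, $\lambda'\downarrow\lambda^*(q)$, $s\downarrow\Sigma$ and $q\downarrow\pl$. By Proposition \ref{prop:barrier}(3) and (4), we obtain \eqref{eq:cap}. If firm $i$ uses $\beta'$ and the others use $\beta$, the same argument with Proposition \ref{prop:ver}(2) gives $J^N(\beta'\,|\,\beta)\leq\lambda(\beta',\pl)+\Sigma/\epsilon$.
\end{proof}

\subsection{Asymptotic Nash equilibria}
The exposure of the barrier $\beta$ to a fall of the price is measured by
\[
\Delta(\beta)=\epsilon\big[\lambda(\beta,\pr(\beta))-\lambda(\beta,\pl)\big].
\]

\begin{theorem}\label{thm:nash}
Let Assumptions \ref{ass:diff} and \ref{ass:profit} hold. A barrier $\beta$ is asymptotically Nash if and only if one of the following holds:
\begin{enumerate}
\item[(a)] $\beta=\beta^\circ$ and $\Delta(\beta)\leq\Sigma$;
\item[(b)] $\pl>0$, $\beta=\beta^*(\pl)$ and $\Delta(\beta)\geq\Sigma$.
\end{enumerate}
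For every other barrier, the gain from deviating converges to a strictly positive limit. This is the case for every worst-case equilibrium. If $\Sigma=\infty$, and in particular if $\iota=-1$, then $\beta^\circ$ is the unique asymptotically Nash barrier.
\end{theorem}

\begin{proof}
Let $A,B$ be the two entries of \eqref{eq:lim1} for $\beta'=\beta$, and let $A^*\geq A$ and $B^*\geq B$ be those of \eqref{eq:lim2}. The gain from deviating converges to $\min\{A^*,B^*\}-\min\{A,B\}$. This vanishes if and only if $A=A^*\leq B$ or $B=B^*\leq A$.

By Proposition \ref{prop:barrier}(2), the first alternative is (a). The second forces $\Sigma<\infty$ and hence $\iota=+1$. By Proposition \ref{prop:barrier}(4) it also forces $\pl>0$, and then it is (b).

Let $\beta=\beta^*(p)$ be a worst-case equilibrium. By Proposition \ref{prop:barrier}(1), the density of $\nu_{\beta,p}$ with respect to $\mu_\beta$ is strictly decreasing. Hence $\int f\,d\nu_{\beta,p}<\theta(\beta)$, and $p>\pr(\beta)>\pl$. Since $\beta^*$ is strictly increasing, neither (a) nor (b) holds.
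\end{proof}

\begin{remark}
Whenever $\Sigma<\infty$, sufficiently strong demand makes the spectral term effective. Indeed, $\Delta(\beta)\geq\epsilon(\pr(\beta)-\pl)\Pi(\beta)$ by \eqref{eq:lambda}. If $\pl>0$, then (b) occurs once $G-\pl$ is multiplied by a large constant. The firms then invest as if the price were $\pl$, and their barrier is not an equilibrium in either sense of Definition \ref{def:mfe}. If $\pl=0$ and $G$ is multiplied by a constant tending to infinity, then $\beta^\circ$ increases and $p^\circ\to\infty$. So eventually no barrier is asymptotically Nash.
\end{remark}

Two barriers always suffice.

\begin{theorem}\label{thm:repair}
Under Assumptions \ref{ass:diff} and \ref{ass:profit}, there is an asymptotically Nash sequence of profiles of switching strategies whose payoffs converge to
\[
\min\big\{\lambda^\circ,\ \lambda^*(\pl)+\Sigma/\epsilon\big\}.
\]
\end{theorem}

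\begin{proof}
By Theorem \ref{thm:nash} we may assume $\Sigma<\infty$, so that $\iota=+1$. Let every firm use the switching strategy with $\beta=\beta_1=\beta^\circ$ and with some $\beta_0\leq\beta^\circ$. By comparison, $\beta_0\leq X^j\leq Z^j$ for all $j$, so \eqref{eq:lower} applies to every firm. We take $\beta_0=\beta^*(\pl)$ if $\pl>0$, and $\beta_0$ small if $\pl=0$ (see \eqref{eq:small}). With $\eta$ small and $\tau$ large, the payoffs for large $N$ are then at least the stated value, up to an arbitrarily small error.

In view of \eqref{eq:cap} and a diagonal argument, it remains to show that $\limsup_N\sup_\xi J^N_i\leq\lambda^\circ$ for fixed parameters, where firm $i$ deviates to $\xi$. Let $q>p^\circ$, and let $\Q$ be as in Proposition \ref{prop:ver}(1). The price is at most $G(f(\beta_0))$. So it suffices to prove that
\begin{equation}\label{eq:Qsmall}
\lim_{N\to\infty}\ \limsup_{t\to\infty}\ \sup_{\xi,\ T\geq t}\Q(p_t>q)=0.
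\end{equation}

Under $\Q$, the processes $\tilde W^i=W^i-\int_0^\cdot\psi(X^i_s)\,ds$ and $(W^j)_{j\neq i}$ are independent Brownian motions. Since $\psi\leq0$, the process $Z^i$ lies below the reflected diffusion driven by $\tilde W^i$. Fix $L>0$. The $\Q$-probability that some competitor is in the switched phase at some time in $[t-L,t]$ is therefore at most
\[
\PP\Big(\sup_{t-L-\tau\leq r\leq t}\ \frac1n\sum_{j=1}^Nf(Z^j_r)\geq\theta(\beta^\circ)+\eta\Big).
\]
By ergodicity and the argument for \eqref{eq:lln}, this tends to $0$ as $t\to\infty$ and then $N\to\infty$.

If no competitor is in the switched phase during $[t-L,t]$, then $X^j_t\geq Y^j_t$ for all $j\neq i$, where $Y^j$ is reflected at $\beta^\circ$ and starts from $\beta^\circ$ at time $t-L$. Under $\Q$ the $Y^j_t$ are i.i.d., with a law that depends only on $L$. By ergodicity and Fatou's lemma we can fix $L$ so that $G(\E[f(Y^j_t)])<q$. The law of large numbers now gives \eqref{eq:Qsmall}.
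\end{proof}

\section{A Case Study: Irreversible Investment under Gibrat's Law}\label{sec:case}

We add ambiguity to the geometric investment model of \cite{CDF}. Let
\begin{equation}\label{eq:gbm}
\iota=+1,\qquad b(x)=-\alpha x,\qquad\sigma(x)=\sigma x,\qquad\Pi(x)=f(x)=x^\delta,\qquad G(\theta)=\theta^{-\gamma},
\end{equation}
with $\alpha,\sigma,\gamma>0$ and $\delta\in(0,1)$. The benchmark profit of \cite{CDF,FT} has $\gamma=(1+\delta)/\delta$.

Put $\zeta=1+2\alpha/\sigma^2$. The law $\mu_\beta$ is Pareto, with $\mu_\beta((x,\infty))=(\beta/x)^\zeta$. Hence $\pr(\beta)=(1-\delta/\zeta)^\gamma\beta^{-\delta\gamma}$ and $\pl=0$. Away from the barrier, $\log X$ is a Brownian motion with drift $-\sigma^2\zeta/2$ and volatility $\sigma$. Therefore
\[
\Sigma=\frac{\sigma^2\zeta^2}{8},
\]
which is the entropy rate needed to cancel that drift. The reflected diffusion satisfies
\begin{equation}\label{eq:supZ}
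\sup_{t\leq1}Z_t\leq Z_0\exp\Big(2\sigma\sup_{t\leq1}|W_t|\Big),
\end{equation}
and $\ell(\cdot,p)$ is strictly concave. So Assumptions \ref{ass:diff} and \ref{ass:profit} hold for every $\epsilon>0$.

\subsection{Two critical levels of ambiguity}

\begin{theorem}\label{thm:gibrat}
In the model \eqref{eq:gbm},
\begin{equation}\label{eq:Delta}
\Delta(\beta^\circ)=\epsilon\Big(p^\circ(\beta^\circ)^\delta+\frac{\sigma^2}2c\beta^\circ\Big).
\end{equation}
Both $\Delta(\beta^\circ)$ and $\epsilon\lambda^\circ$ increase strictly and continuously from $0$ to $\infty$ with $\epsilon$. Let $\epsilon_1$ and $\epsilon_2$ be the levels at which they respectively equal $\Sigma$. Then $0<\epsilon_1<\epsilon_2<\infty$, and the following hold.
\begin{enumerate}
\item If $\epsilon\leq\epsilon_1$, then $\beta^\circ$ is the unique asymptotically Nash barrier. If $\epsilon>\epsilon_1$, there is none.
\item For every $N\geq2$ and every admissible profile, all payoffs are at most $\Sigma/\epsilon$. This bound is smaller than $\lambda^\circ$ exactly when $\epsilon>\epsilon_2$, and it is $o(\lambda^\circ)$ as $\epsilon\to\infty$.
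\end{enumerate}
\end{theorem}

\begin{proof}
For $p=0$, the function $x^{-\epsilon c\beta}$ is a positive eigenfunction for \eqref{eq:ground} in the form domain. It is therefore the ground state, and
\begin{equation}\label{eq:zero}
\lambda(\beta,0)=-\Big(\alpha+\frac{\sigma^2}2\Big)c\beta-\frac{\epsilon\sigma^2c^2\beta^2}2.
\end{equation}
Since $\lambda^\circ=\ell(\beta^\circ,p^\circ)$, this gives \eqref{eq:Delta}. It also gives $\Delta(\beta^\circ)>\epsilon\lambda^\circ$.

Let a superscript indicate the level of ambiguity. Multiplying the state by $\epsilon$ shows that $\epsilon\lambda^{(\epsilon)}(\beta,p)=\lambda^{(1)}(\epsilon\beta,\epsilon^{1-\delta}p)$. So $y=\epsilon\beta^\circ$ and $q=\epsilon^{1-\delta}p^\circ$ solve
\[
y=\beta^{*,(1)}(q),\qquad qy^{\delta\gamma}=(1-\delta/\zeta)^\gamma\,\epsilon^{1-\delta+\delta\gamma}.
\]
By Proposition \ref{prop:barrier}(3), $q$ increases strictly and continuously from $0$ to $\infty$ with $\epsilon$. By Proposition \ref{prop:barrier}(3) and (4), so does $\Delta(\beta^\circ)=qy^\delta+\sigma^2cy/2$. The same holds for $\epsilon\lambda^\circ=\lambda^{*,(1)}(q)$, because $\lambda(\beta,q')\geq\lambda(\beta,q)+(q'-q)\beta^\delta$ for $q'>q$. Claims (1) and (2) now follow from Theorem \ref{thm:nash} and \eqref{eq:cap}.
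\end{proof}

\subsection{The critical horizon}
So far the horizon has tended to infinity before the number of firms. We now let both grow together.

\begin{theorem}\label{thm:horizon}
In the model \eqref{eq:gbm}, let the initial states be i.i.d.\ with law $\mu_\beta$, independent of the noises and included in $\mathcal F_0$. Let the payoff be $T^{-1}\U[R^i_T]$, where the expectation in $\U$ includes the initial states. Suppose that $N,T\to\infty$ with $(\log N)/T\to\omega\in[0,\infty]$. Then \eqref{eq:lim1} and \eqref{eq:lim2} hold with $\Sigma$ replaced by
\[
\Sigma+\Big(\frac\zeta\delta-1\Big)\omega.
\]
In particular, let $\beta=\beta^\circ$ and $\epsilon>\epsilon_1$. The gain from deviating tends to $0$ if and only if
\[
\lim\frac T{\log N}\leq\frac{\zeta/\delta-1}{\Delta(\beta^\circ)-\Sigma}.
\]
\end{theorem}

\begin{proof}
We revisit the three steps of the proof of Theorem \ref{thm:limit}.

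Let $1<r<\zeta/\delta$. By \eqref{eq:supZ}, the variables $F_j$ in \eqref{eq:lln} have a finite $r$-th moment. For such i.i.d.\ variables, any fixed deviation of the sample mean has probability $o(n^{1-r})$ \cite{BK}. So $\pi_n=o(n^{1-r})$, and \eqref{eq:shock} gives
\[
\limsup\frac1T\log\E\big[e^{z\tau S_M}\big]\leq\frac{\log2}\tau+\big(z-s-(r-1)\omega\big)^+.
\]
Inserting this in \eqref{eq:block} gives \eqref{eq:lower} for the lower limit of the payoffs, with $s+(r-1)\omega$ in place of $s$. The lower bounds follow as before, letting also $r\uparrow\zeta/\delta$.

In Step 2, stationarity gives $\E[A_T]\leq CT\,\PP(p_0>q)=o(T)$. So the upper bounds by the first entries are unchanged.

For Step 3, let $\omega<\infty$, $q>0$ and $s>\Sigma$. Put $y_n=(nq^{-1/\gamma})^{1/\delta}$. A given competitor starts above $2y_n$ with probability at least $C^{-1}n^{-\zeta/\delta}$. By scale invariance and \eqref{eq:Sigma}, it then stays above $y_n$ up to time $T$ with probability at least $C^{-1}e^{-sT}$. Let $\Gamma$ be the event that at least one of the $n$ competitors stays above $y_n$ on $[0,T]$. By independence,
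\[
\PP(\Gamma)\geq C^{-1}n^{1-\zeta/\delta}e^{-sT},
\]
with $C$ independent of $n$ and $T$. On $\Gamma$ we have $A_T=0$. Conditioning on $\Gamma$ and applying Proposition \ref{prop:ver} gives the upper bounds by the second entries.

The last claim follows as in the proof of Theorem \ref{thm:nash}.
\end{proof}

\subsection{Exact equilibria in barriers}
The spectral term also changes how much the firms invest. Consider the \emph{barrier game}, in which each firm may only choose a barrier and starts from that barrier. The payoffs are again the long-run averages.

\begin{theorem}\label{thm:exact}
In the model \eqref{eq:gbm}, let $\gamma<1$ and $\epsilon>\epsilon_1$. For all large $N$ the barrier game has an exact symmetric Nash equilibrium, and all such equilibria lie in a compact subset of $\R_+$ that does not depend on $N$. Every limit point $\tilde\beta$ as $N\to\infty$ satisfies
\[
\tilde\beta<\beta^\circ,\qquad\Delta(\tilde\beta)=\Sigma.
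\]
Moreover, $\tilde\beta/\beta^\circ\to0$ as $\epsilon\to\infty$, uniformly over the limit points.
\end{theorem}

\begin{proof}
\textbf{Step 1: Concavity.} Let $j_N(\beta',\beta)$ be the payoff of $\beta'$ against $\beta$, and let $j(\beta',\beta)$ be its limit \eqref{eq:lim1}. By scaling,
\[
R^i_T=(\beta')^\delta\beta^{-\delta\gamma}B_T-c\beta'L_T,
\]
where $B_T$ and $L_T$ are the revenue and the control when all barriers equal $1$. In that case the price is at most $1$ and $\log X^i\geq0$. Hence $\E[B_T]\leq CT$ and $\E[L_T]\geq\sigma^2\zeta T/2$. By \eqref{eq:sup} and Jensen's inequality,
\begin{equation}\label{eq:apriori}
\lambda(\beta',0)\leq j_N(\beta',\beta)\leq C(\beta')^\delta\beta^{-\delta\gamma}-\beta'/C,
\end{equation}
with $C$ independent of $N$.

By H\"older's inequality, $j_N$ is a concave function of the pair $((\beta')^\delta\beta^{-\delta\gamma},\beta')\in\R_+^2$, and it is nondecreasing in the first component. So $j_N$ is continuous, concave in $\beta'$ and nonincreasing in $\beta$. Pointwise convergence of finite concave functions is locally uniform, so $j_N\to j$ locally uniformly.

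\textbf{Step 2: Existence.} By \eqref{eq:apriori} and \eqref{eq:zero}, there is $\beta_+$ such that, for $\beta\geq\beta_+$, no $\beta'\geq\beta$ is a best reply. By \eqref{eq:small}, $j(\beta_0,\beta_+)>0$ for some small $\beta_0$. Hence, for large $N$ and all $\beta\leq\beta_+$, the barrier $\beta_0$ earns at least a fixed positive amount against $\beta$. Since $\gamma<1$, \eqref{eq:apriori} then gives $\beta_-\in(0,\beta_+)$ such that, for $\beta\leq\beta_-$, no $\beta'\leq\beta$ is a best reply. So all symmetric equilibria lie in $[\beta_-,\beta_+]$.

For $\beta\in[\beta_-,\beta_+]$, the best replies form a nonempty compact interval, contained in a fixed compact set by \eqref{eq:apriori}. This correspondence has a closed graph. It lies above the diagonal at $\beta_-$ and below it at $\beta_+$. It therefore has a fixed point.

\textbf{Step 3: Limit points.} By locally uniform convergence, $\tilde\beta$ maximizes $j(\cdot,\tilde\beta)$. The second entry of the minimum in \eqref{eq:lim1} is strictly decreasing in $\beta'$ by \eqref{eq:zero}. So at the maximizer it cannot be the strictly smaller entry, which means that $\Delta(\tilde\beta)\leq\Sigma$. Since $\epsilon>\epsilon_1$, this shows that $\tilde\beta\neq\beta^\circ$.

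Both entries decrease to the right of $\beta^*(\pr(\tilde\beta))$. Hence $\tilde\beta<\beta^*(\pr(\tilde\beta))$, that is, $\tilde\beta<\beta^\circ$. The first entry is then strictly increasing near $\tilde\beta$, so the two entries must be equal there. Thus $\Delta(\tilde\beta)=\Sigma$.

Finally, $\epsilon\pr(\tilde\beta)\tilde\beta^\delta\leq\Delta(\tilde\beta)=\Sigma$. With $q$ and $y$ as in the proof of Theorem \ref{thm:gibrat}, this reads $(\tilde\beta/\beta^\circ)^{\delta(1-\gamma)}\leq\Sigma/(qy^\delta)$. The right-hand side tends to $0$ as $\epsilon\to\infty$.
\end{proof}

\section{Outlook}\label{sec:outlook}

We have determined which common barriers are asymptotically Nash and constructed asymptotic equilibria in the remaining cases. We have not described the limits of all Nash equilibria, and we give no rates of convergence. Our deviations are open-loop, so competitors do not react to them. In closed-loop formulations one should expect additional equilibria of the kind found in \cite{CR}. Other ways of penalizing Nature in the finite game may also lead to other limits.

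For a stationary start, Proposition \ref{prop:shock} and Lemma \ref{lem:ui} use only reversibility, ergodicity and $\Sigma>0$. They therefore apply in any dimension and to regularly controlled reversible dynamics. It would be interesting to find the quantity that replaces $\Sigma$ when the dynamics are not reversible.

\appendix

\section{Some Technical Results}\label{sec:app}

\begin{lemma}\label{lem:sup}
For every barrier $\beta$ and every constant price $p\geq0$, estimate \eqref{eq:sup} holds.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(\beta,p)$ and $g_t(x)=\E_x[e^{-\epsilon R_t}]$. The function $g_t$ is continuous. By the Feynman--Kac formula, on $I_\beta$ it equals $T_t1$, where $(T_t)$ is the symmetric semigroup on $L^2(I_\beta,m)$ associated with the closure of $\epsilon\mathcal E_{\beta,p}$.

By the spectral theorem, the form norm of $T_t1$ is at most $Ce^{-\epsilon\lambda t}$ for $t\geq1$. In dimension one the form norm controls the supremum on compact sets. For $t\leq1$ we use the exponential moments of $\xi_1$. This proves \eqref{eq:sup} for $x$ in any compact subset of $I_\beta$. A start outside $I_\beta$ changes $g_t(\beta)$ by a factor of at most $e^{\epsilon c\beta}$. It remains to consider $x$ near the free end.

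Let $\iota=+1$. The process started from $x>\beta$ stays above the one started from $\beta$ and exerts no control until they meet. Hence $g_t(x)\leq g_t(\beta)$.

Let $\iota=-1$, so that $R$ is nondecreasing and $\lambda\geq0$. Let $\tau_y$ be the hitting time of $y<\beta$. Since $0$ is an entrance boundary,
\[
\sup_{x<y}\E_x[\tau_y]=\int_0^y\frac{m((0,x])}{\rho(x)}\,dx\longrightarrow0\qquad\text{as }y\downarrow0.
\]
By Khasminskii's lemma, $\sup_{x<y}\E_x[e^{\epsilon\lambda\tau_y}]\leq2$ for some small $y$. The strong Markov property and the bound at $y$ give $g_t(x)\leq Ce^{-\epsilon\lambda t}\,\E_x[e^{\epsilon\lambda\tau_y}]$ for $x<y$.
\end{proof}

\begin{lemma}\label{lem:ui}
Let $0<s<\Sigma$ and $\mu=\mu_\beta$. Let $E_n$ be the spectral projection of $-\sum_{j\leq n}\mathcal L_{x_j}$ on $L^2(\mu^{\otimes n})$ onto $[0,s]$. Then
\[
\lim_{\eta\downarrow0}\ \sup_{n\geq1}\ \sup_{B:\ \mu^{\otimes n}(B)\leq\eta}\|\one_BE_n\|=0.
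\]
\end{lemma}

\begin{proof}
The spectrum of $-\mathcal L$ in $[0,s]$ consists of finitely many eigenvalues $0=s_0<s_1\leq\dots\leq s_d$, with orthonormal eigenfunctions $e_0=1,e_1,\dots,e_d$. If $d=0$, the range of $E_n$ consists of constants and the claim is clear. Otherwise, every $u$ of norm $1$ in this range has the form
\[
u=\sum_{\mathbf k}c_{\mathbf k}\prod_{j=1}^ne_{k_j}(x_j),\qquad\sum_{\mathbf k}c_{\mathbf k}^2=1.
\]
Only indices with $|\mathbf k|:=\#\{j:k_j\neq0\}\leq r:=s/s_1$ occur in this sum.

\textbf{Step 1: Truncation.} Fix $\eta'>0$. Truncation and Gram--Schmidt orthogonalization give bounded functions $\tilde e_1,\dots,\tilde e_d$ such that $\tilde e_0=1,\tilde e_1,\dots,\tilde e_d$ are orthonormal and the isometry $e_k\mapsto\tilde e_k$ is within $\eta'$ of the inclusion in operator norm. Define $\tilde u$ by replacing each $e_k$ with $\tilde e_k$.

Group the terms of $u$ and $\tilde u$ according to the set $S=\{j:k_j\neq0\}$. Each difference $u_S-\tilde u_S$ depends only on the variables in $S$ and has mean zero in each of them. These differences are therefore mutually orthogonal. Replacing one coordinate at a time gives $\|u_S-\tilde u_S\|_2\leq|S|\eta'\|u_S\|_2$. Hence $\|u-\tilde u\|_2\leq r\eta'$.

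\textbf{Step 2: Fourth moments.} Write $\tilde u=g_0+w$ with $w=\sum_{k\geq1}\tilde e_k(x_n)g_k$, where the $g_k$ depend only on $x_1,\dots,x_{n-1}$. Put $g^2=\sum_{k\geq1}g_k^2$ and $\Lambda^2=\sup\sum_{k\geq1}\tilde e_k^2$. Integrated in $x_n$, the function $w$ has mean $0$, second moment $g^2$ and fourth moment at most $\Lambda^2g^4$. Using $4g_0w^3\leq2g_0^2w^2+2w^4$, we obtain
\[
\int\tilde u^4\,\mu(dx_n)\leq g_0^4+8g_0^2g^2+3\Lambda^2g^4\leq\big(g_0^2+Kg^2\big)^2,\qquad K=4+2\Lambda.
\]
Minkowski's inequality gives $\|\tilde u\|_4^2\leq\|g_0\|_4^2+K\sum_{k\geq1}\|g_k\|_4^2$. By induction on $n$,
\[
\|\tilde u\|_4^2\leq\sum_{\mathbf k}K^{|\mathbf k|}c_{\mathbf k}^2\leq K^r.
\]

The two steps give $\|\one_Bu\|_2\leq r\eta'+K^{r/2}\mu^{\otimes n}(B)^{1/4}$, where $K$ depends on $\eta'$ but not on $n$. Let first $\eta\downarrow0$ and then $\eta'\downarrow0$.
\end{proof}

\end{document}
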